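\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[ruled]{algorithm2e}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\p}{\bs{p}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bd}{\bs{d}}
\newcommand{\be}{\bs{e}}
\newcommand{\ba}{\bs{a}}
\newcommand{\BD}{BDCA$_\text{e}$}

\begin{document}
\title{Convergence of the Boosted-DCA with Exact Line Search Is Undecidable for Linearly Constrained Quartic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidable Convergence of the Boosted-DCA with Exact Line Search}
\institute{}
\maketitle

\begin{abstract}
The Boosted DCA with exact line search (\BD) minimizes a polynomial over a polyhedron. Its bounded runs are known to converge when the step sizes stay bounded. This paper studies the method without that hypothesis, in exact arithmetic and with no stopping test. For quadratic objectives, bounded runs still converge. For a cubic objective, the iterates can circle among three global minimizers from an open set of initial points. For one fixed quartic objective over the product of a simplex and a cube, it is undecidable whether the run from a given rational point converges: the iterates simulate a universal counter machine, and they converge to the unique global minimizer exactly when it halts. Such cubic and quartic programs exist for the power-sum DC decompositions with any prescribed regularization parameter $\rho>0$. For all large $\rho$, they exist for every decomposition that depends continuously on the objective. The programs depend on the decomposition and on $\rho$. We also prove that convergence of steepest descent with exact global line search is undecidable for a fixed coercive polynomial in six variables.
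\end{abstract}

\section{Introduction}
Let $f$ be a polynomial that is bounded below on a nonempty polyhedron $\calP\subset\R^n$. This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{\x\in\calP}\{f(\x)=g(\x)-h(\x)\},\tag{P$_\text{dc}$}
\end{equation}
where the polynomials $g$ and $h$ are convex on $\calP$. The DC algorithm (DCA) \cite{PL} replaces $h$ by its linearization at the iterate $\x^k$ and solves the resulting convex program. Boosted variants \cite{AFV,ACV,NWLP} then extrapolate from the solution $\y^k$ along $\y^k-\x^k$. Zhang and Niu \cite{ZN} observed that for a polynomial this line search can be solved to global optimality by univariate root finding. They combined the resulting method, \BD, with DC decompositions into sums of even powers of affine forms.

Polynomial programs have the Kurdyka--{\L}ojasiewicz (KL) property. It yields convergence of bounded iterates for DCA \cite{LHP}, for its boosted versions with Armijo-type search \cite{AFV,NWLP}, and for many other descent methods \cite{AMA,ABS}. For a bounded run of \BD, it is proved in \cite[Section 5]{ZN} that all limit points are critical, and rates are obtained for the objective values. Convergence of the iterates is stated there only under the extra hypothesis that the step sizes are bounded. The algorithm does not enforce this hypothesis. One would like to remove it, perhaps by a better choice of decomposition, or at least to have a test that tells which runs converge. We show that the hypothesis cannot be removed from degree three on, and that no such test exists in degree four.

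Several earlier works are related. Gonzaga \cite{Gon} and Bolte and Pauwels \cite{BP} constructed convex functions on which steepest descent with exact line search does not converge. These functions are not polynomials. Dai \cite{Dai} and Mascarenhas \cite{Mas} gave polynomial counterexamples for the BFGS method, whose limit points are not critical. Section~\ref{sec:cauchy} borrows from them the idea of prescribing Taylor data at the vertices of a limiting polygon. Welper \cite{Wel} designed a loss function on which a gradient method follows a Turing machine with bounded tape along the vertices of a simplex. We also store a finite state in a simplex, but our memory is unbounded while the program stays fixed. Storing a counter $\nu$ as the number $2^{-\nu}$ is a standard device for piecewise linear and hybrid systems \cite{KCG,HKPV}. The difficulty here is to carry out such a simulation with a strictly decreasing objective, along directions distorted by a decomposition that itself depends on the objective.

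\emph{Contribution.} (i) For every continuous decomposition rule and all large $\rho$, we construct a quartic program over a polytope on which convergence of \BD\ from a rational initial point is undecidable (Theorem~\ref{thm:quartic}). For the power-sum decompositions of \cite{ZN}, any $\rho>0$ may be prescribed. (ii) Three is the least degree at which a bounded run can fail to converge (Proposition~\ref{prop:quad} and Theorem~\ref{thm:cubic}). (iii) Convergence of Cauchy's steepest descent \cite{Cau}, with global minimization on each ray, is undecidable for a fixed coercive polynomial on $\R^6$, of unspecified degree (Theorem~\ref{thm:cauchy}). In all three constructions the behavior occurs on open sets of initial points, and the limit points are local minimizers.

Section~\ref{sec:pre} recalls the algorithm and collects the tools. Section~\ref{sec:switch} introduces a family of programs on which \BD\ walks along a directed graph. Quadratic and cubic programs are treated in Section~\ref{sec:low}, quartic programs in Section~\ref{sec:quartic}, and steepest descent in Section~\ref{sec:cauchy}. The last section discusses limitations and open questions.

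\section{Notations and preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and $\be_i$ for the unit vectors. Coordinates in $\R^3$ are numbered $0,1,2$. For a finite set $V$, let $\Sigma_V=\{\p\in\R^V:\p\ge0,\ \sum_ip_i=1\}$. Open subsets of $\calP$ are understood in the relative topology. A point $\x\in\calP$ is \emph{critical} if $\langle\nabla f(\x),\x'-\x\rangle\ge0$ for all $\x'\in\calP$.

\begin{assume}\label{as:convex}
Both $g$ and $h$ are $\mu$-strongly convex on $\calP$ for some $\mu>0$.
\end{assume}

\begin{algorithm}[ht]
\caption{\BD\ \cite{ZN}, without stopping test}\label{alg}
\KwIn{$\x^0\in\calP$;}
\For{$k=0,1,\ldots$}{
\textbf{Step 1:} Let $\y^k$ minimize $g(\y)-\langle\nabla h(\x^k),\y\rangle$ over $\calP$, and put $\bd^k=\y^k-\x^k$;\\
\textbf{Step 2:} Let $t_k$ minimize $f(\y^k+t\bd^k)$ over all $t\ge0$ with $\y^k+t\bd^k\in\calP$;\\
\textbf{Step 3:} Put $\x^{k+1}=\y^k+t_k\bd^k$;
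}
\end{algorithm}

A \emph{run} is a sequence $\{\x^k\}$ produced by Algorithm~\ref{alg}, with ties broken arbitrarily. Runs depend only on the restrictions of $g$ and $h$ to the affine hull of $\calP$. They do not change when $g$ and $h$ are multiplied by the same positive number.

\begin{lemma}[cf. \cite{AFV,ZN}]\label{lem:descent}
Under Assumption~\ref{as:convex}, every run satisfies
\begin{equation}\label{eq:descent}
f(\x^{k+1})\le f(\y^k)\le f(\x^k)-\tfrac{\mu}{2}\|\bd^k\|^2,\qquad
\langle\nabla f(\y^k),\bd^k\rangle\le-\mu\|\bd^k\|^2 .
\end{equation}
Moreover $\bd^k\to0$, and all limit points are critical and have the same objective value.
\end{lemma}
\begin{proof}
Step 1 gives $g(\y^k)-g(\x^k)\le\langle\nabla h(\x^k),\bd^k\rangle$ and
\begin{equation}\label{eq:opt}
\langle\nabla g(\y^k)-\nabla h(\x^k),\x-\y^k\rangle\ge0\quad\text{for all }\x\in\calP .
\end{equation}
Combined with the strong convexity of $h$, these yield \eqref{eq:descent}. Hence $f(\x^k)$ converges and $\bd^k\to0$. Criticality follows by passing to the limit in \eqref{eq:opt}.
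\qed\end{proof}

\paragraph{\textbf{Decomposition rules.}}
A \emph{continuous rule} assigns to every polynomial $f$ of degree three or four in $n$ variables a polynomial $\gamma_f$. The degree of $\gamma_f$ is bounded in terms of $n$, and its coefficients depend continuously on those of $f$. Given $\rho>0$, the algorithm is run with
\begin{equation}\label{eq:rule}
g=\gamma_f+\tfrac{\rho}{2}\|\cdot\|^2,\qquad h=g-f .
\end{equation}
On a compact $\calP$, Assumption~\ref{as:convex} holds for all large $\rho$, uniformly over compact sets of objectives. The choice $\gamma_f=0$ is the projective decomposition \cite{PN}. The HD-PSDC decomposition of \cite{ZN} expands $f=\sum_{\bs\alpha}\lambda_{\bs\alpha}\langle\bs\alpha,(\x,1)\rangle^4$ in a fixed basis and takes
$$\gamma_f=\sum\nolimits_{\bs\alpha}\max\{\lambda_{\bs\alpha},0\}\,\langle\bs\alpha,(\x,1)\rangle^4 .$$
The T-PSDC decomposition treats each homogeneous component in the same way, with the appropriate even power. Both are continuous rules. Both make $\gamma_f$ and $\gamma_f-f$ convex and satisfy $\gamma_{cf}=c\gamma_f$ for $c>0$. For these two rules, therefore,
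\begin{equation}\label{eq:scale}
(f,\rho_0)\ \text{ and }\ \big((\rho/\rho_0)f,\rho\big)\ \text{ have the same runs for every }\rho>0 .
\end{equation}

Since a rule need not be differentiable, we adapt $f$ to it by a fixed point argument.
\begin{lemma}\label{lem:brouwer}
Let $\Xi_\rho$ be continuous maps from a neighborhood of $\theta^*\in\R^m$ to $\R^m$ that converge uniformly, as $\rho\to\infty$, to a $C^1$ map $\Xi$. Suppose that $\Xi(\theta^*)=0$ and that $D\Xi(\theta^*)$ is invertible. Then $\Xi_\rho$ has a zero $\theta_\rho$ for all large $\rho$, and one can take $\theta_\rho\to\theta^*$.
\end{lemma}
\begin{proof}
Fix any sufficiently small closed ball centered at $\theta^*$. For large $\rho$, the map $\theta\mapsto\theta-D\Xi(\theta^*)^{-1}\Xi_\rho(\theta)$ sends it into itself, and Brouwer's theorem applies.
\qed\end{proof}

\paragraph{\textbf{Counter machines.}}
A \emph{two-counter machine} $\calM$ has counters $\nu_1,\nu_2\in\N$ and finitely many states, including an initial state $1$ and a halting state $\bot\ne1$. Each state $q\ne\bot$ tests one counter, with index $k(q)\in\{1,2\}$. It takes the transition $\tau=(q,\sigma)$, where $\sigma=+1$ if that counter is zero and $\sigma=-1$ otherwise. The transition adds $(\alpha_1^\tau,\alpha_2^\tau)\in\{-1,0,1\}^2$ to the counters, never making them negative, and leads to a state $q^\tau$. On \emph{input} $\nu$ the counters start at $(\nu,0)$. There is a \emph{universal} machine, for which the set of inputs leading to $\bot$ is undecidable \cite[Chapter 14]{Min}.

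We say that $\z\in\R^3$ \emph{encodes} $(\nu_1,\nu_2)$ if $z_0>0$ and $|2^{\nu_k}z_k/z_0-1|\le1/8$ for $k=1,2$. Set $k(\bot)=1$. For a given $\lambda\in(0,1/4]$, define
$$T_q(\z)=4z_{k(q)}-3z_0,\qquad \bs S_\tau=\lambda\,\mathrm{diag}\big(1,2^{-\alpha_1^\tau},2^{-\alpha_2^\tau}\big).$$
If $\z$ encodes a pair of counters, then for every $q$
\begin{equation}\label{eq:test}
\tfrac12z_0\le|T_q(\z)|\le3z_0,\qquad z_0\le z_0+z_1+z_2\le4z_0 .
\end{equation}
If the machine takes the transition $\tau=(q,\sigma)$ with these counters, then $T_q(\z)$ has the sign $\sigma$, and $\bs S_\tau\z$ encodes the new counters. The next lemma shows that quadratic errors never corrupt the encoding.

\begin{lemma}\label{lem:code}
Let $C>0$, $0<\delta_*\le\frac1{20}(1+8C/\lambda)^{-1}$ and $\nu\in\N$. Put
$$\delta_\nu=2^{-\nu}\delta_*,\qquad \z(\nu)=\delta_\nu\,(1,2^{-\nu},1).$$
Let $\tau_0,\tau_1,\ldots$ be the transitions of $\calM$ on input $\nu$. Suppose that $\|\z^0-\z(\nu)\|_\infty\le\delta_\nu^2$, and that
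$$\|\z^{m+1}-\bs S_{\tau_m}\z^m\|_\infty\le C(z_0^m)^2$$
whenever $\tau_m$ exists, $\z^m$ encodes the counters at time $m$, and $z_0^m\le2\delta_*$. Then, for every time $m$ of the computation, $\z^m$ encodes the counters and $z_0^m\le2\delta_\nu\lambda^m$.
\end{lemma}
\begin{proof}
Let $\hat\z^m=\bs S_{\tau_{m-1}}\cdots\bs S_{\tau_0}\z(\nu)$ and $\varepsilon_m=\max_k|z_k^m/\hat z_k^m-1|$. Both conclusions hold at time $m$ if $\varepsilon_m\le1/20$. The counters at time $m$ are at most $\nu+m$, so $\hat z_k^m\ge\delta_\nu\lambda^m2^{-\nu-m}$. Thus $\varepsilon_0\le\delta_*$, and as long as $\varepsilon_m\le1/20$,
$$\varepsilon_{m+1}\le\varepsilon_m+\frac{2C\delta_\nu^2\lambda^{2m}}{\delta_\nu\lambda^{m+1}2^{-\nu-m-1}}=\varepsilon_m+\frac{4C\delta_*}{\lambda}(2\lambda)^m .$$
By induction, $\varepsilon_m\le\delta_*(1+8C/\lambda)\le1/20$.
\qed\end{proof}

\section{Switching programs}\label{sec:switch}
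\subsection{Construction}
Consider a finite directed graph on a set $V$ with $|V|\ge3$. We assume that the vertices carry levels in $\mathbb{Z}/L\mathbb{Z}$, with $L\ge3$, and that every edge $i\to j$ raises the level by one. In particular, $i\to j$ excludes $j\to i$, and the two ends of an edge have no common successor. Every vertex has one or two successors, except for at most one sink $\bot$.

The \emph{data} $\theta$ of a switching program are affine functions on $\R^r$: a function $u_i$, with gradient $\ba_i$, for each $i\ne\bot$, and a function $c_{ij}$ for each edge. Put $\phi_i=u_i^2$ for $i\ne\bot$, and $\phi_\bot(\w)=\|\w\|^2-1$. On $\calP=\Sigma_V\times[-2,2]^r$ we minimize
\begin{equation}\label{eq:SP}
f(\p,\w)=\sum_ip_i^2\phi_i(\w)+\sum_{i\to j}p_ip_j\,u_i(\w)\big(2u_i(\w)+4c_{ij}(\w)\big)+NE(\p),\tag{SP}
\end{equation}
where $N$ is a large integer and
$$E(\p)=\Big(\sum_ip_i\Big)^3-\sum_ip_i^3-3\sum_{i\to j}p_i^2p_j .$$
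The form $E$ has nonnegative coefficients, and on $\Sigma_V$ it vanishes only at the vertices. We shall use that
\begin{equation}\label{eq:E}
E\big((1-s)\be_i+s\be_j\big)=
\begin{cases}3s^2(1-s)&\text{if }i\to j,\\ 3s+O(s^2)&\text{if }j\ne i\text{ and }i\not\to j.\end{cases}
\end{equation}
For each edge, define
\begin{equation}\label{eq:Psi}
\Psi_{ij}^\infty(\w)=\w+\ba_i/c_{ij}(\w).
\end{equation}
We work near reference data $\theta^*$ of the following kind.

\begin{assume}\label{as:ref}
There are points $\bv_i\in[-1,1]^r$ such that the data $\theta^*$ satisfy $c_{ij}(\bv_i)\ne0$ and $\Psi^\infty_{ij}(\bv_i)=\bv_j$ for every edge. If $i$ has two successors $j$ and $k$, then $c_{ij}(\bv_i)$ and $c_{ik}(\bv_i)$ have opposite signs.
\end{assume}

The constants are chosen in this order.
\begin{enumerate}
\item[(a)] Fix a compact neighborhood $\Theta$ of $\theta^*$ and closed balls $B_i$ centered at $\bv_i$, of radius at most $1/4$. Take them so small that, for $\theta\in\Theta$ and $\w\in B_i$, each $c_{ij}(\w)$ keeps its sign and $\|\Psi^\infty_{ij}(\w)-\bv_j\|\le1/4$.
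\item[(b)] Fix $N$ sufficiently large.
\item[(c)] Let $g=\gamma+\frac\rho2\|\cdot\|^2$ and $h=g-f$, where $\gamma$ ranges over a compact set of polynomials of bounded degree. This set may depend on $N$.
\item[(d)] Take $\rho$ sufficiently large.
\end{enumerate}
In this section, $C$ denotes constants that depend only on (a). For instance, $f-NE$ and its gradient are bounded by $C$ on $\calP$. The constants in $O(\cdot)$ may also depend on (b) and (c). Terms containing $\bot$ are omitted when there is no sink.

\begin{lemma}\label{lem:lower}
On $\calP$ we have
\begin{equation}\label{eq:lower}
f\ge\tfrac12\sum\nolimits_{i\ne\bot}p_i^2u_i^2+p_\bot^2(\|\w\|^2-1)+\tfrac N2E .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $i\ne\bot$ and $u_i(\w)=0$, then $(\be_i,\w)$ is a local minimizer with value $0$.
\item[(ii)] If there is a sink, then $\x^*=(\be_\bot,0)$ is the unique global minimizer. There is $\varepsilon>0$ such that every run reaching a value at most $-1+\varepsilon$ converges to $\x^*$.
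\end{enumerate}
\end{lemma}
\begin{proof}
Write $b=2u_i+4c_{ij}$. Since $p_ip_j=p_i^2p_j+p_ip_j(1-p_i)$ and $p_ip_j\le1-p_i$,
$$p_ip_j|u_ib|\le\tfrac14p_i^2u_i^2+b^2p_i^2p_j^2+|u_ib|\,p_ip_j(1-p_i)\le\tfrac14p_i^2u_i^2+Cp_ip_j(1-p_i).$$
Each monomial of $p_ip_j\sum_{k\ne i}p_k$ occurs in $E$, and each vertex has at most two successors. Summing over the edges gives \eqref{eq:lower}. Claim (i) follows from $E\ge3p_ip_\bot^2$.

By \eqref{eq:lower}, $f\le-1+\varepsilon$ with $0\le\varepsilon<1$ forces $p_\bot^2\ge1-\varepsilon$ and $\|\w\|^2\le\varepsilon$. As $f(\x^*)=-1$, the point $\x^*$ is the unique global minimizer. By \eqref{eq:E}, the derivative of $f$ at $\x^*$ along $\be_k-\be_\bot$ is at least $3N-C>0$ for each $k\ne\bot$. A critical point near $\x^*$ must therefore have $\p=\be_\bot$, and then $\w=0$. Lemma~\ref{lem:descent} now gives (ii).
\qed\end{proof}

\subsection{Iterations of \BD\ on a switching program}
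Suppose that $\p=\be_i$. The sign of $u_i$ makes the DCA step enter one of the faces
$$F_{ij}=\big\{\big((1-s)\be_i+s\be_j,\ \w\big):\ s\in[0,1],\ \w\in[-2,2]^r\big\},\qquad i\to j .$$
The line search then passes over the barrier $3Ns^2(1-s)$ and stops at $\p=\be_j$. The next lemma makes this precise.

\begin{lemma}\label{lem:step}
For every edge there is a map $\Psi_{ij}:B_i\to\R^r$, jointly analytic in $(\w,\theta,\gamma,1/\rho)$, which equals $\Psi^\infty_{ij}$ when $1/\rho=0$ or $\gamma=0$, with the following property. If $\x^k=(\be_i,\w)$ with $\w\in B_i$, and
\begin{equation}\label{eq:jump}
u_i(\w)\,c_{ij}(\w)<0,\qquad \phi_j(\Psi_{ij}(\w))\le\tfrac14u_i(\w)^2,
\end{equation}
then $\x^{k+1}=(\be_j,\Psi_{ij}(\w))$.
\end{lemma}
\begin{proof}
Put $u=u_i(\w)$. We use the coordinates $(s,\w)$ on the affine hull of $F_{ij}$ and mark restrictions to it by a tilde. The Euclidean metric becomes $\bs J=\mathrm{diag}(2,1,\ldots,1)$, and
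$$\tilde f=(1-s)^2u_i^2+s^2\phi_j+s(1-s)u_i(2u_i+4c_{ij})+3Ns^2(1-s).$$
Hence $\nabla\tilde f(\x^k)=2u\,(2c_{ij}(\w),\ba_i)$.

\emph{The direction.} A point $\x^k+\bd$ is stationary for the restriction of the subproblem in Step 1 if and only if
$$\bs J\bd+\rho^{-1}\big(\nabla\tilde\gamma(\x^k+\bd)-\nabla\tilde\gamma(\x^k)\big)=-\rho^{-1}\nabla\tilde f(\x^k).$$
By the implicit function theorem and compactness, this equation has a solution $\bd=O(1/\rho)$ that is analytic in $(\w,\theta,\gamma,1/\rho)$. With $\bs H=\int_0^1\nabla^2\tilde\gamma(\x^k+t\bd)\,dt$, it reads
$$\bd=-\frac{2u}{\rho}(\hat c,\hat\ba),\qquad(\hat c,\hat\ba):=(\bs J+\bs H/\rho)^{-1}(2c_{ij}(\w),\ba_i).$$
The pair $(\hat c,\hat\ba)$ is analytic in the same variables, also where $u=0$. It equals $(c_{ij}(\w),\ba_i)$ when $1/\rho=0$ or $\gamma=0$. Define $\Psi_{ij}(\w)=\w+\hat\ba/\hat c$. The first condition in \eqref{eq:jump} gives $d_s>0$, so $\x^k+\bd$ lies in the relative interior of $F_{ij}$.

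\emph{The DCA step.} Let $l\ne i,j$. The derivative of the subproblem objective at $\x^k+\bd$ along $\be_l-\be_i$ is
$$\langle\nabla_{\p}f(\x^k),\be_l-\be_i\rangle+\rho d_s+O(|u|/\rho).$$
If $i\not\to l$, the first term is at least $3N-C$ by \eqref{eq:E}. If $i\to l$, it equals $4u\,c_{il}(\w)\ge|u|/C$, because $c_{il}$ and $c_{ij}$ have opposite signs. In both cases the derivative is positive. The subproblem is strongly convex on $\calP$, so $\y^k=\x^k+\bd$.

\emph{The line search.} Let $\w'=\Psi_{ij}(\w)$ and $\w(s)=(1-s)\w+s\w'$. This segment lies in the interior of the cube. Thus Step 2 minimizes $\varphi(s)=\tilde f(s,\w(s))$ over $s\in[d_s,1]$, and $\varphi(1)=\phi_j(\w')\le u^2/4$. For $1/2\le s<1$,
$$\varphi(s)-\varphi(1)\ge(\tfrac34N-C)(1-s)>0 .$$
For $0\le s\le1/2$, put $U=(1-s)u_i(\w(s))$. Then $|U-u|\le Cs$, so $u^2\le\frac32U^2+3C^2s^2$. By \eqref{eq:lower},
$$\varphi(s)\ge\tfrac12U^2+(\tfrac34N-1)s^2\ge\tfrac13u^2>\varphi(1).$$
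Therefore $s=1$ is the unique minimizer.
\qed\end{proof}

The points $(\be_j,\w)$ lie on the boundary of $\calP$, but they are reached from open sets.

\begin{lemma}\label{lem:open}
Let $i\to j$ be an edge and let $W\subset B_j$ be nonempty and open. There is a nonempty open set $U\subset\calP$ such that $\x^0\in U$ implies $\x^2\in\{\be_j\}\times W$.
\end{lemma}
\begin{proof}
At $\bar\p=0.3\,\be_i+0.7\,\be_j$ we have $\partial_iE=1.47$ and $\partial_jE=1.26$. For $l\ne i,j$ we have $\partial_lE\ge1.53$, since $i$ and $j$ have no common successor.

Consider $\x=(\p,\w)\in\calP$ with $\p=\bar\p+O(1/\rho)$, $\|\w-\bv_j\|\le0.7$, and $p_l\le\rho^{-2}$ for all $l\ne i,j$. As above, the subproblem at $\x$, restricted to the affine hull of $F_{ij}$, has a stationary point $\x+\bd$ with
\begin{equation}\label{eq:mid}
\rho\bd=-\Pi\nabla f(\x)+O(1/\rho),
\end{equation}
where $\Pi$ is the orthogonal projection onto the tangent space of $F_{ij}$. The vector $\be_l-(\be_i+\be_j)/2$ is orthogonal to that space. The derivative of the subproblem objective at $\x+\bd$ along it is therefore at least $0.16N-C>0$. Hence $\x+\bd\in F_{ij}$ is the solution of Step 1.

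Let $U_0$ be the open set of points $\x^0=(\p,\w)\in\calP$ with $\p>0$, $\|\p-\bar\p\|<\rho^{-2}$ and $\|\w-\bv_j\|<0.6$. For $\x^0\in U_0$, the first DCA step lowers a positive coordinate $p_l$ to zero. Thus $t_0=0$ and $\x^1=\y^0\in F_{ij}$. At $\x^1$, formula \eqref{eq:mid} gives $\rho d_s\ge0.1N-C$ and $\rho\|\bd_{\w}\|\le C$. Along the search ray, $\w$ therefore moves by at most $C/N$, and $df/ds\le-0.2N+C<0$ up to $s=1$. Consequently $\x^2=(\be_j,\Lambda(\p,\w))$, where $\Lambda$ is continuous on $U_0$ and $\|\Lambda(\p,\w)-\w\|\le1/4$.

Fix $\p$ as above and $\bs\omega\in W$. The map $\w\mapsto\bs\omega+\w-\Lambda(\p,\w)$ sends the ball $\|\w-\bv_j\|\le1/2$ into itself. By Brouwer's theorem, $\Lambda$ takes the value $\bs\omega$. We can thus take $U=\Lambda^{-1}(W)$.
\qed\end{proof}

\section{Convergence analysis for quadratic and cubic programs}\label{sec:low}
The quadratic case is a variant of the usual KL argument, and we include it to locate the threshold. For an Armijo-type search on quadratic programs, see \cite{ACV}.

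\begin{proposition}\label{prop:quad}
Under Assumption~\ref{as:convex}, if $\deg f\le2$, then every bounded run satisfies $\sum_k\|\x^{k+1}-\x^k\|<\infty$.
\end{proposition}
\begin{proof}
The function $\varphi(t)=f(\y^k+t\bd^k)$ has degree at most two, and $\varphi'(t_k)\le0$ if $t_k>0$. By \eqref{eq:descent},
$$\varphi(0)-\varphi(t_k)=-\tfrac12t_k\big(\varphi'(0)+\varphi'(t_k)\big)\ge\tfrac\mu2t_k\|\bd^k\|^2 .$$
With $r_k=f(\y^k)-\lim_lf(\x^l)$ we obtain $r_k-r_{k+1}\ge\frac\mu2(t_k\|\bd^k\|^2+\|\bd^{k+1}\|^2)$. We may assume that $r_k>0$ and $\bd^k\ne0$ for all $k$, since otherwise the run is eventually constant.

Let $\chi_\calP$ be the indicator function of $\calP$. By \eqref{eq:opt}, the vector $\nabla h(\x^k)-\nabla h(\y^k)$ is a subgradient of $f+\chi_\calP$ at $\y^k$, and its norm is at most $M\|\bd^k\|$ for some constant $M$. The function $f+\chi_\calP$ is semialgebraic, and it is constant on the compact set of limit points. The uniform KL inequality \cite[Lemma 6]{BST} then provides a concave increasing function $\psi\ge0$ such that $\psi'(r_k)M\|\bd^k\|\ge1$ for all large $k$. For such $k$,
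$$\frac{2M}{\mu}\big(\psi(r_k)-\psi(r_{k+1})\big)\ge t_k\|\bd^k\|+\frac{\|\bd^{k+1}\|^2}{\|\bd^k\|}\ge t_k\|\bd^k\|+2\|\bd^{k+1}\|-\|\bd^k\| .$$
Summation gives $\sum_k(1+t_k)\|\bd^k\|<\infty$.
\qed\end{proof}

\begin{theorem}\label{thm:cubic}
Fix a continuous rule, and let $\calP=\Sigma_{\{1,2,3\}}\times[-2,2]$. For every sufficiently large $\rho$ there is a cubic polynomial $f$ with exactly three global minimizers on $\calP$, and a nonempty open set of initial points from which every run of \BD\ has all three as limit points. For T-PSDC and HD-PSDC this holds for every $\rho>0$.
\end{theorem}
\begin{proof}
Take $r=1$ and the cycle $1\to2\to3\to1$, and write $j$ for the successor of $i$. Let $(v_1,v_2,v_3)=(-1,0,1)$ and $(a_1,a_2,a_3)=(21,6,14)$. Define
$$u_i=a_i(w-v_i),\qquad c_{ij}=\beta_i+\frac{a_j^2-a_i^2}{4a_i}(w-v_i),$$
with $\bs\beta$ near $\bs\beta^*=(21,6,-7)$. Assumption~\ref{as:ref} holds at $\bs\beta^*$. On the hyperplane $\sum_ip_i=1$, the objective \eqref{eq:SP} coincides with
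$$f=\sum\nolimits_{i=1}^3\Big(p_iu_i^2+p_ip_j\big(u_i^2+4u_ic_{ij}-u_j^2\big)\Big)+NE(\p).$$
The coefficient of $w^2$ in the inner bracket vanishes, so $f$ is cubic. We apply the rule to this polynomial. By \eqref{eq:lower}, its global minimizers are the three points $(\be_i,v_i)$.

With $\gamma=\gamma_f$, the three residuals $\Psi_{ij}(v_i)-v_j$ are continuous in $\bs\beta$. As $\rho\to\infty$, they converge uniformly to $v_i+a_i/\beta_i-v_j$. By Lemma~\ref{lem:brouwer}, they vanish at some $\bs\beta_\rho\to\bs\beta^*$. For this choice, the derivatives $\kappa_i=\Psi_{ij}'(v_i)$ tend to $1-(a_j^2-a_i^2)/(2\beta_i^*)^2$. Explicitly,
$$(\kappa_1,\kappa_2,\kappa_3)\to\Big(\frac{241}{196},-\frac19,-\frac14\Big),\qquad
\Big(\frac{a_j|\kappa_i|}{a_i}\Big)_{i=1,2,3}\to\Big(\frac{241}{686},\frac7{27},\frac38\Big).$$
The last three numbers are less than $1/2$. Hence, for large $\rho$ and $w$ near $v_i$, we have $|u_j(\Psi_{ij}(w))|\le|u_i(w)|/2$, which is the second condition in \eqref{eq:jump}. The first condition asks for $u_1<0$, $u_2<0$ and $u_3>0$ at the respective vertices. This sign pattern is preserved, because $\kappa_1>0$ and $\kappa_2,\kappa_3<0$.

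By Lemma~\ref{lem:step}, a run through $(\be_1,w)$, with $v_1-w>0$ small, moves around the cycle forever, and $|u_i|$ is at least halved at each step. Lemma~\ref{lem:open} provides the open set, and \eqref{eq:scale} gives the last claim.
\qed\end{proof}

\section{Undecidability for quartic programs}\label{sec:quartic}
\begin{theorem}\label{thm:quartic}
Fix a continuous rule and a two-counter machine $\calM$. There is a polytope $\calP=\Sigma_V\times[-2,2]^3$ with the following property. For every sufficiently large $\rho$ there exist a quartic polynomial $f$ with a unique global minimizer $\x^*$ on $\calP$, a computable sequence of rational points $\x(\nu)\in\calP$, and nonempty open sets $U_\nu\subset\calP$, such that every run of \BD\ starting at $\x(\nu)$ or in $U_\nu$ satisfies:
\begin{enumerate}
\item[(i)] If $\calM$ halts on input $\nu$, then $\x^k\to\x^*$.
\item[(ii)] Otherwise, $0<f(\x^{k+1})\le f(\x^k)/4$ for all $k\ge2$, and the run has at least six limit points, all of them local minimizers.
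\end{enumerate}
For T-PSDC and HD-PSDC this holds for every $\rho>0$. In particular, when $\calM$ is universal, the set of rational initial points from which \BD\ converges on this one program is undecidable.
\end{theorem}
\begin{proof}
Put $\eta=1/16$ and $\lambda=\eta^6$. The state $q$, with counters encoded by $\z$, will be represented by the point $(\be_q,\bs A_q\z)$, where $\bs A_q$ is the invertible matrix given by
$$\bs A_q\z=\big(T_q(\z),\ \eta z_0,\ \eta^2(z_0+z_1+z_2)\big).$$

\emph{Step 1: the graph.} After adding an unreachable state if necessary, we may assume that some transition leads to the state $1$. For each transition $\tau=(q,\sigma)$, join $q$ to $q^\tau$ by a path
$$q=i_0\to i_1\to\cdots\to i_6=q^\tau$$
with five new vertices. This graph is admissible with $L=6$, and the halting state is its sink. When $\tau$ is fixed, we use the index $m$ both for the vertex $i_m$ and for the edge $i_m\to i_{m+1}$.

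\emph{Step 2: the reference data.} Define the displacements
$$(\bs\Delta_0,\ldots,\bs\Delta_5)=(-\sigma\be_0,-\be_1,-\be_2,\ \sigma\be_0,\be_1,\be_2)$$
and the points $\bv_m=\sum_{l<m}\bs\Delta_l$. Thus $\bv_0=\bv_6=0$. Set
\begin{align*}
u_0&=w_0,& c_0&=-\sigma\big(1-\langle\bs\ell_0,\w\rangle\big),\\
u_m&=\langle\ba_m,\w-\bv_m\rangle,& c_m&=1-\langle\bs\ell_m,\w-\bv_m\rangle\qquad(1\le m\le5),
\end{align*}
where $\ba_m=\bs\Delta_m$ for $m\ge1$. The function $u_0$ is the same for both transitions out of $q$. Assumption~\ref{as:ref} holds for any vectors $\bs\ell_m$, and
$$\bs L_m:=D\Psi_m^\infty(\bv_m)=\bs I+\bs\Delta_m\bs\ell_m^\top .$$
So $\bs L_m$ changes only the coordinate with index $m\bmod3$, and by the choice of $\bs\ell_m$ it can replace that coordinate by any linear form.

To choose $\bs\ell_m$, define linear forms $\zeta_0,\ldots,\zeta_8$ in $\z$ by
$$(\zeta_0,\zeta_1,\zeta_2)=\bs A_q\z,\quad(\zeta_3,\zeta_4,\zeta_5)=-\eta^3\bs A_q\z,\quad(\zeta_6,\zeta_7,\zeta_8)=\bs A_{q^\tau}\bs S_\tau\z .$$
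Among any three consecutive forms, one is a nonzero multiple of $z_0$, one involves exactly one of $z_1,z_2$, and one involves both. They are therefore linearly independent. Let $\bs\xi_m$ be the vector whose coordinate $l\bmod 3$ is $\zeta_l$, for $l=m,m+1,m+2$. There is a unique $\bs\ell_m$ such that $\bs L_m\bs\xi_m=\bs\xi_{m+1}$ for all $\z$. With this choice each $\bs L_m$ is invertible, and
$$\bs L_5\cdots\bs L_0=\bs M_\tau:=\bs A_{q^\tau}\bs S_\tau\bs A_q^{-1}.$$
Suppose that $\z$ encodes counters with which $\calM$ takes $\tau$. Then \eqref{eq:test} gives, for $0\le m\le5$,
\begin{equation}\label{eq:margins}
\langle\bs\Delta_m,\bs\xi_m\rangle=-|\zeta_m|,\qquad|\zeta_m|\ge\eta^5z_0,\qquad|\zeta_{m+1}|\le\tfrac14|\zeta_m| .
\end{equation}

\emph{Step 3: adaptation to the rule.} We now take $\gamma=\gamma_f$ and adjust the data so that, for every transition,
\begin{equation}\label{eq:tune}
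\Psi_m(\bv_m)=\bv_{m+1}\quad(0\le m\le5),\qquad D\Psi_5(\bv_5)\cdots D\Psi_0(\bv_0)=\bs M_\tau .
\end{equation}
These are $18+9$ scalar equations for each transition. As its $27$ unknowns we take the vectors $\bv_1,\ba_1,\ldots,\ba_5,\bs\ell_3,\bs\ell_4,\bs\ell_5$, and we keep all other vectors at their reference values. The equations of different transitions are coupled through $\gamma_f$. Their residuals are continuous in the unknowns, because the rule is continuous. As $\rho\to\infty$, they converge uniformly to the residuals of the uncoupled system
$$\bs\Delta_0=\bv_1,\quad\bv_m+\ba_m=\bv_{m+1}\ \ (1\le m\le5),\quad(\bs I+\ba_5\bs\ell_5^\top)\cdots(\bs I+\ba_1\bs\ell_1^\top)\bs L_0=\bs M_\tau .$$
The reference data solve this system. Its first $18$ equations form a nonsingular linear system in $(\bv_1,\ba_1,\ldots,\ba_5)$ alone. With these vectors at their reference values, row $l\in\{0,1,2\}$ of the matrix product is
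$$(\be_l\pm\bs\ell_{l+3})^\top\bs L_{l+2}\cdots\bs L_0 .$$
This row is an invertible affine function of $\bs\ell_{l+3}$, and it does not involve $\bs\ell_m$ for $m>l+3$. The Jacobian of the limiting system is therefore block triangular with invertible diagonal blocks. By Lemma~\ref{lem:brouwer}, the equations \eqref{eq:tune} have a simultaneous solution for all large $\rho$, which tends to the reference data. Let $f$ be the corresponding objective \eqref{eq:SP}.

\emph{Step 4: one transition.} Let $\x^k=(\be_q,\bs A_q\z)$, where $\z$ is as in \eqref{eq:margins}. Put $\w^0=\bs A_q\z$ and $\w^{m+1}=\Psi_m(\w^m)$. By \eqref{eq:tune} and Taylor's formula,
$$\w^m-\bv_m=D\Psi_{m-1}(\bv_{m-1})\cdots D\Psi_0(\bv_0)\,\bs A_q\z+O(z_0^2).$$
As $\rho\to\infty$, the derivatives tend to the reference matrices $\bs L_m$, and $\ba_m\to\bs\Delta_m$ for $m\ge1$. We fix a large $\rho$ and then require $z_0$ to be small. For each $m\le6$ with $i_m\ne\bot$, the number $u_m(\w^m)$ then differs from its reference value $\pm\zeta_m$ by at most $\eta^5z_0/10$. In view of \eqref{eq:margins}, both conditions \eqref{eq:jump} hold on all six edges. On an edge into $\bot$, the second condition holds because $\phi_\bot<0$ near $0$. Lemma~\ref{lem:step} and the matrix equation in \eqref{eq:tune} give
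$$\x^{k+6}=(\be_{q^\tau},\bs A_{q^\tau}\z'),\qquad\z'=\bs S_\tau\z+O(z_0^2).$$
There are finitely many transitions, so the constants can be taken uniform.

\emph{Step 5: the whole run.} Choose a sufficiently small rational $\delta_*$ in Lemma~\ref{lem:code}, and put $\x(\nu)=(\be_1,\bs A_1\z(\nu))$. This is an explicit rational sequence. Let $U_\nu$ be given by Lemma~\ref{lem:open} for the set $W=\{\bs A_1\z:\|\z-\z(\nu)\|_\infty<\delta_\nu^2\}$. By Step 4 and Lemma~\ref{lem:code}, the run follows the computation of $\calM$ on input $\nu$, with six iterations per transition.

If $\calM$ halts, the run reaches a point $(\be_\bot,\w)$ with $\w=O(\delta_*)$. It converges to $\x^*$ by Lemma~\ref{lem:lower}(ii). If $\calM$ does not halt, then \eqref{eq:jump} holds at every iteration $k\ge2$, which gives the inequality in (ii). Since $\z\to0$, the limit points are the points $(\be_i,\bv_i)$ for the vertices $i$ that are visited infinitely often. There is at least one such vertex on each of the six levels. These points are local minimizers by Lemma~\ref{lem:lower}(i).

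The claim for every $\rho>0$ follows from \eqref{eq:scale}. Finally, $\nu\mapsto\x(\nu)$ is a computable reduction of the halting problem of $\calM$ to the convergence problem.
\qed\end{proof}

\begin{remark}
The undecidability does not come from noncomputable coefficients. For the projective decomposition, the reference data already solve \eqref{eq:tune}, so $f$ is rational. For T-PSDC and HD-PSDC with rational $\rho$, the solutions of \eqref{eq:tune} in a rational ball form a nonempty semialgebraic set defined over $\mathbb Q$. Hence $f$ can be chosen with real algebraic coefficients.
\end{remark}

\begin{remark}
From $\x(\nu)$, the objective first becomes negative after exactly $6T$ iterations, where $T$ is the halting time. For a universal machine, the convergent runs therefore admit no computable bound, in terms of $\x^0$, on the number of iterations needed to approach their limit.
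\end{remark}

\section{Undecidability for steepest descent}\label{sec:cauchy}
Without constraints, the projective decomposition gives the direction $-\nabla f$. The counterpart of \BD\ is then Cauchy's method
\begin{equation}\label{eq:SD}
\x^{k+1}\in\mathop{\rm argmin}\{f(\x):\ \x=\x^k-t\nabla f(\x^k),\ t\ge0\}.\tag{SD}
\end{equation}
No faces are available to fix the search direction. We use the orthogonality of consecutive gradients instead.

\begin{theorem}\label{thm:cauchy}
For every two-counter machine $\calM$ there are a coercive polynomial $f$ on $\R^6$, with rational coefficients and a unique global minimizer $\x^*$, and a computable sequence of open balls $U_\nu$ with rational centers and radii, such that every run of \eqref{eq:SD} starting in $U_\nu$ satisfies:
\begin{enumerate}
\item[(i)] If $\calM$ halts on input $\nu$, then $\x^k\to\x^*$.
\item[(ii)] Otherwise, the run has at least six limit points, all of them strict local minimizers.
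\end{enumerate}
In particular, for one fixed polynomial, convergence of \eqref{eq:SD} from a rational initial point is undecidable.
\end{theorem}
\begin{proof}
\emph{Step 1: the nodes.} Number the states $1,\ldots,Q$. Give the transitions distinct integer labels greater than $Q$, and let $\bar c$ be the largest label. Put
$$\eta=1/(12\bar c),\qquad\lambda=\eta^6,\qquad K=40\,\bar c\,\eta^{-8}.$$
Write the points of $\R^6$ as $(\w,\z)$. To the transition $\tau=(q,\sigma)$, with label $c$ and target $q'=q^\tau$, we attach the nodes $\bv_0,\ldots,\bv_6$. They have $\z=0$ and, in this order,
$$\w=(0,q,0),\ (-\sigma q,q,0),\ (-\sigma q,c,0),\ (-\sigma q,c,c),\ (0,c,c),\ (0,q',c),\ (0,q',0).$$
The nodes $\bv_0$ and $\bv_6$ represent states, and the other five belong to $\tau$ alone. Let $\x^*$ be the node of the halting state. The step from $\bv_m$ to $\bv_{m+1}$ is parallel to the axis $m\bmod3$, and the six steps have the signs $-\sigma,+,+,\sigma,-,-$. For $m\le4$, the ray from $\bv_m$ through $\bv_{m+1}$ contains no further node. For $m=5$, the only further nodes on it are the nodes $\bv_5$ of other transitions into $q'$.

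\emph{Step 2: the polynomial.} Near $\bv_m$, write $\x=\bv_m+(\bs\xi,\z)$, with the indices of $\bs\xi$ read modulo $3$. For $0\le m\le5$, define
$$F_m=\xi_m\quad(m\ne3),\qquad F_3=\xi_3+\frac{\sigma}{2q}\z^\top(\bs S_\tau-\bs I)\z,\qquad G_m=\xi_m-K\big(\xi_{m+2}-l_m(\z)\big),$$
where
$$(l_0,\ldots,l_5)=\big(-\eta^2z_0,\ -\sigma\eta^3z_0,\ \eta^4z_0,\ \eta^5z_0,\ T_{q'}(\z),\ -c\eta z_0\big).$$
The functions $F_0$ and $G_0$ do not depend on $\tau$. By Hermite interpolation over $\mathbb Q$, there is a polynomial $f_0$ such that
\begin{equation}\label{eq:model}
f_0=F_m^2+G_m^2+\|\x-\bv_m\|^4+O(\|\x-\bv_m\|^5)
\end{equation}
at each node $\bv_m\ne\x^*$, and $f_0=-1+\|\x-\x^*\|^2+O(\|\x-\x^*\|^3)$ at $\x^*$. Choose open balls of radius less than $1/2$ about the nodes on which $f_0\ge\frac12\|\x-\bv_m\|^4$, respectively $f_0\ge-1+\frac12\|\x-\x^*\|^2$. Set
$$f=f_0+N\prod\nolimits_{\bv}\|\x-\bv\|^{2M},$$
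where $\bv$ runs over all nodes and $2M>\max\{4,\deg f_0\}$. For a large integer $N$, the polynomial $f$ is coercive and positive outside the balls. It has the same expansions as $f_0$. Thus $\x^*$ is its unique global minimizer and an isolated critical point. The other nodes are strict local minimizers with value $0$.

\emph{Step 3: one transition.} Suppose that the run is near $\bv_0$, and that its component $\z$ encodes counters with which $\calM$ takes $\tau$. Let $\delta=z_0$ be small. Let $c^-$ be the label of the preceding transition, with $c^-=1$ at the start. Put
$$(\zeta_0,\ldots,\zeta_8)=\big(T_q(\z),\,-c^-\eta\delta,\,-\eta^2\delta,\,-\sigma\eta^3\delta,\,\eta^4\delta,\,\eta^5\delta,\,T_{q'}(\bs S_\tau\z),\,-c\eta^7\delta,\,-\eta^8\delta\big).$$
By \eqref{eq:test}, $\eta^8\delta\le|\zeta_l|\le3\delta$ for all $l$. For $m\le5$ we have $|\zeta_{m+1}|\le|\zeta_m|/4$, and the sign of $\zeta_m$ is opposite to that of step $m$. We show that the run visits the nodes in turn, and that at $\bv_m$
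\begin{equation}\label{eq:inv}
G_m=O(\delta^3),\qquad|\xi_l-\zeta_l|\le\frac{|\zeta_l|}{4\bar c}\quad(l=m,m+1,m+2).
\end{equation}

Assume \eqref{eq:inv} at $\bv_m$, and denote the current values of $\xi_m$ and $\xi_{m+1}$ by $a$ and $b$. Then $|b|\le|a|/2$, and $|a|$ is comparable to $\delta$. By \eqref{eq:model},
$$\nabla f=2F_m\nabla F_m+O(\delta^3)=2F_m\big(\nabla F_m+O(\delta^2)\big).$$
So the search ray points toward $\bv_{m+1}$. On bounded parts of it, $\xi_{m+1}$ and $\xi_{m+2}$ change by $O(\delta^2)$. The same is true of $\z$ if $m\ne3$. If $m=3$, the displacement along the axis is $\sigma q+O(\delta)$, and $\z$ arrives near $\bv_4$ as $\bs S_\tau\z+O(\delta^2)$.

If $\bv_{m+1}=\x^*$, the ray passes within $O(\delta)$ of $\x^*$, and the next objective value is at most $-1+O(\delta^2)$. Suppose now that $\bv_{m+1}\ne\x^*$. On the limiting ray from $\bv_m$ through $\bv_{m+1}$, the function $f$ is nonnegative and vanishes only at nodes, where its second derivative along the ray is positive. By coercivity, every minimizer on the search ray lies within $O(\delta)$ of one of these nodes. We compare the values there, up to $O(\delta^3)$, using $t^2+(t-\omega)^2\ge\omega^2/2$.
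\begin{itemize}
\item Near $\bv_m$, we have $\omega:=K(\xi_{m+2}-l_m(\z))=a+O(\delta^2)$. The value is at least $a^2/2$.
\item If $m=5$, the ray may pass the node $\bv_5$ of a transition with label $c'\ne c$. There $\omega=K(\xi_7+c'\eta z_0)$ with $z_0=\eta^6\delta+O(\delta^2)$. By \eqref{eq:inv}, $|\omega|\ge K\eta^7\delta/2>|a|$, and the value is again at least $a^2/2$.
\item Near $\bv_{m+1}$, the ray crosses the hyperplane $G_{m+1}=0$, where the value is $b^2\le a^2/4$.
\end{itemize}
Hence the next iterate lies near $\bv_{m+1}$.

Let $\bd$ be the unit direction of the ray. The functions $F_m$ and $G_m$ do not depend on $\xi_{m+1}$. The corresponding component of $\nabla f$ at the current iterate therefore comes from the remainder in \eqref{eq:model} alone. It follows that $\partial_{\bd}F_{m+1}=O(\delta^2)$, with a constant that does not depend on the constant in \eqref{eq:inv} once $\delta$ is small. Also $|\partial_{\bd}G_{m+1}|=K+O(\delta)$. At the new iterate,
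$$0=\partial_{\bd}f=2F_{m+1}\partial_{\bd}F_{m+1}+2G_{m+1}\partial_{\bd}G_{m+1}+O(\delta^3).$$
Thus $G_{m+1}=O(\delta^3)$, with a constant that is the same for all iterations. In particular, the coordinate along which the run has just moved is
$$\xi_{m+3}=l_{m+1}(\z)+b/K+O(\delta^2)=\zeta_{m+3}+b/K+O(\delta^2).$$
Since $|b|\le4\delta$, its relative error is at most $1/(10\bar c)+O(\delta)$. Each coordinate of $\bs\xi$ is rewritten in this way at every third iteration, and it changes by $O(\delta^2)$ in between. So the errors do not accumulate, and \eqref{eq:inv} persists.

After six iterations, the new vector $\z'$ equals $\bs S_\tau\z+O(\delta^2)$. The numbers $\zeta_6,\zeta_7,\zeta_8$ agree, up to $O(\delta^2)$, with the numbers $\zeta_0,\zeta_1,\zeta_2$ of the next transition. Hence \eqref{eq:inv} holds at the start of that transition.

\emph{Step 4: the whole run.} Take a small rational $\delta_*$ in Lemma~\ref{lem:code}. Let $U_\nu$ be the ball of radius $\delta_\nu^3$ whose center has, at the node of the state $1$, the local coordinates
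$$\z=\z(\nu),\qquad\xi_0=T_1(\z),\qquad\xi_1=-\eta\delta_\nu,\qquad\xi_2=-\eta^2\delta_\nu+\xi_0/K .$$
Then \eqref{eq:inv} holds on $U_\nu$. By Step 3 and Lemma~\ref{lem:code}, the run follows the computation of $\calM$ on input $\nu$. If $\calM$ does not halt, then $\delta\to0$ and some transition occurs infinitely often, which gives (ii).

If $\calM$ halts, the run enters the set $\{f\le-1+O(\delta_*^2)\}$. For small $\delta_*$, the only critical point in this set is $\x^*$. On a compact sublevel set, an exact step decreases $f$ by at least a fixed multiple of $\|\nabla f\|^2$, so all limit points are critical. This gives (i).
\qed\end{proof}

\section{Conclusions and future work}
Bounded runs of \BD\ converge in degree two and can cycle in degree three. In degree four, their convergence is undecidable. The last two statements hold for every continuous decomposition rule with large $\rho$, and for the power-sum decompositions with any $\rho>0$. They are consistent with the results of \cite{ZN}: in our nonconvergent runs the objective values converge linearly and all limit points are critical, while the step sizes $t_k$ tend to infinity.

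Two limitations should be kept in mind. The results concern exact arithmetic with no stopping test; with a positive tolerance on $\|\bd^k\|$ the algorithm terminates by Lemma~\ref{lem:descent}. Also, the behavior occurs on open sets of initial points, but the objectives are special. If no two critical points share an objective value, then Lemma~\ref{lem:descent} shows that every bounded run converges.

Three questions remain open. First, is convergence decidable for cubic programs? Our construction uses quartic terms to change the direction of $\ba_i$ from one vertex to the next. Second, does Theorem~\ref{thm:cauchy} hold for a quartic objective if more variables are allowed? Third, can nonconvergence occur in the mean-variance-skewness-kurtosis portfolio model studied in \cite{ZN}, whose quartic objective has much more structure than ours?

\begin{thebibliography}{99}
\bibitem{AMA} Absil, P.A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization \textbf{16}(2), 531--547 (2005)

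\bibitem{ACV} Arag\'on Artacho, F.J., Campoy, R., Vuong, P.T.: The boosted DC algorithm for linearly constrained DC programs. Set-Valued and Variational Analysis \textbf{30}, 1265--1289 (2022)

\bibitem{AFV} Arag\'on Artacho, F.J., Fleming, R.M.T., Vuong, P.T.: Accelerating the DC algorithm for smooth functions. Mathematical Programming \textbf{169}, 95--118 (2018)

\bibitem{ABS} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. Mathematical Programming \textbf{137}, 91--129 (2013)

\bibitem{BP} Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Mathematical Programming \textbf{195}, 553--603 (2022)

\bibitem{BST} Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Mathematical Programming \textbf{146}, 459--494 (2014)

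\bibitem{Cau} Cauchy, A.: M\'ethode g\'en\'erale pour la r\'esolution des syst\`emes d'\'equations simultan\'ees. Comptes Rendus de l'Acad\'emie des Sciences \textbf{25}, 536--538 (1847)

\bibitem{Dai} Dai, Y.H.: A perfect example for the BFGS method. Mathematical Programming \textbf{138}, 501--530 (2013)

\bibitem{Gon} Gonzaga, C.C.: Two facts on the convergence of the Cauchy algorithm. Journal of Optimization Theory and Applications \textbf{107}, 591--600 (2000)

\bibitem{HKPV} Henzinger, T.A., Kopke, P.W., Puri, A., Varaiya, P.: What's decidable about hybrid automata? Journal of Computer and System Sciences \textbf{57}, 94--124 (1998)

\bibitem{KCG} Koiran, P., Cosnard, M., Garzon, M.: Computability with low-dimensional dynamical systems. Theoretical Computer Science \textbf{132}, 113--128 (1994)

\bibitem{LHP} Le Thi, H.A., Huynh, V.N., Pham, D.T.: Convergence analysis of difference-of-convex algorithm with subanalytic data. Journal of Optimization Theory and Applications \textbf{179}, 103--126 (2018)

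\bibitem{Mas} Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Mathematical Programming \textbf{147}, 253--276 (2014)

\bibitem{Min} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{NWLP} Niu, Y.S., Wang, Y.J., Le Thi, H.A., Pham, D.T.: Higher-order moment portfolio optimization via an accelerated difference-of-convex programming approach and sums-of-squares. arXiv:1906.01509 (2019)

\bibitem{PL} Pham, D.T., Le Thi, H.A.: Convex analysis approach to DC programming: theory, algorithms and applications. Acta Mathematica Vietnamica \textbf{22}(1), 289--355 (1997)

\bibitem{PN} Pham, D.T., Niu, Y.S.: An efficient DC programming approach for portfolio decision with higher moments. Computational Optimization and Applications \textbf{50}(3), 525--554 (2011)

\bibitem{Wel} Welper, G.: Universality of gradient descent neural network training. arXiv:2007.13664 (2020)

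\bibitem{ZN} Zhang, H., Niu, Y.S.: A Boosted-DCA with power-sum-DC decomposition for linearly constrained polynomial programs. Journal of Optimization Theory and Applications (2024). arXiv:2205.02571
\end{thebibliography}
\end{document}
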